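# THE EXACT DISTRIBUTION OF A MEAN OF A DIRICHLET PROCESS, BY SCALING AND FUBINI'S THEOREM

Claude

*Autonomous unpublished manuscript*

Let $\alpha$ be the parameter of a Dirichlet process, and let $\psi$ be a function which is not $\alpha$-almost everywhere constant and for which $\log(1+|\psi|)$ is $\alpha$-integrable. Regazzini, Guglielmi and Di Nunno (2002) expressed the distribution function and a density of the random mean of $\psi$ as Lebesgue integrals. Under the same hypotheses, this paper gives: (i) a proof of the formula for the distribution function which needs no inversion theorem, no principal value and no integrability estimate involving $\psi$; (ii) a derivation of the density from one elementary inequality. The same arguments also yield: (iii) the joint distribution function of any finite number of such means; (iv) an explicit bound on the uniform error made by discretizing $\psi$.

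*AMS subject classifications.* Primary 62F15; secondary 60E10, 60G57.

*Key words and phrases.* Dirichlet process, distribution of linear functionals, Markov–Krein identity.

## 1. Introduction

The study of the exact law of a mean of a Dirichlet process goes back to Cifarelli and Regazzini (1979, 1990); see Lijoi and Prünster (2009) for a survey. Let $D$ be a Dirichlet process with parameter $\alpha$ of total mass $a$, and suppose that

$$\int\log(1+|\psi|)\,d\alpha<+\infty. \tag{1}$$

Write $F$ for the distribution function of $M:=\int\psi\,dD$, and set

$$\phi(t,\sigma):=\exp\Big(-\int\log[1+it(\sigma-\psi)]\,d\alpha\Big).$$

The main result of Regazzini, Guglielmi and Di Nunno (2002), cited below as RGD, is their Proposition 3. It states that, unless $\psi=\sigma$ holds $\alpha$-almost everywhere,

$$F(\sigma)=\frac12-\frac1\pi\int_0^{+\infty}\frac{\operatorname{Im}\phi(t,\sigma)}{t}\,dt, \tag{2}$$

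the integral being absolutely convergent. Their Propositions 4 and 5 complete it with formulas for the density.

RGD view $\phi(\cdot,\sigma)$ as the characteristic function of a mean of a gamma process. The device of Hannum, Hollander and Langberg (1981) and the inversion theorem of Gurland (1948) give them (2) as a principal value at the continuity points of $F$. They then estimate the integrand separately near zero and near infinity, and reach all $\sigma$ through their result on absolute continuity. In two dimensions the estimates fill an appendix.

Lijoi and Regazzini (2004) take a second route, through Lauricella functions, contour integrals and Stieltjes–Perron inversion. It leads to expressions of another form, involving limits at the real axis. Analytic inversion of Stieltjes transforms is also the method of James, Lijoi and Prünster (2008) and of Dolera and Favaro (2026), who treat more general processes and functionals.

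The proof given here rests on the observation that *the general case of* (2) *is an average of the case in which $\psi$ is constant*. Indeed, $\phi(t,\sigma)$ is the expectation of $[1+it(\sigma-M)]^{-a}$, and the measure $dt/t$ is invariant under dilations. Hence the value of $M-\sigma$ matters only through its sign, both for the integral and for its absolute convergence. It suffices to examine one explicit integral, which depends on $a$ alone, and to apply Fubini's theorem.

Writing a sign as an integral is the idea behind the formulas of Gurland (1948) and Gil-Pelaez (1951); see also Shephard (1991). Their kernel $t^{-1}\sin t$ is not absolutely integrable, and in general neither is the resulting integrand [Wendel (1961)]. The kernel used here is absolutely integrable. Its integral is classical, and RGD themselves use it in their Section 3.3 to study symmetry. To our knowledge, it has not been used to prove (2).

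The paper has three aims:

1. A self-contained proof of Propositions 3–5 of RGD, which make up their Section 3.2;
2. A proof of their Proposition 11, on a pair of means, in any dimension and under a weaker nondegeneracy condition;
3. A short bound for the error of discretization.

Section 2 proves the known transform identity from which everything follows. Section 3 contains the main result, and the proof of (2) is complete at the end of Proposition 2. Sections 4 and 5 deal with the other two aims and are not needed for the first.

## 2. Preliminaries

### 2.1. Notation

Throughout, $\alpha$ is a finite Borel measure on $\mathbb R$ with $a:=\alpha(\mathbb R)>0$, and $\psi$ is a real measurable function. We call $\psi$ *$\alpha$-degenerate* if it is $\alpha$-almost everywhere constant. Logarithms and powers take their principal values, $m(u)$ stands for $\int u\,dm$, and $\operatorname{sgn}0=0$.

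Let $\xi$ be a gamma random measure with parameter $\alpha$. Thus, for a measurable partition $A_1,\dots,A_n$ of $\mathbb R$, the variables $\xi(A_k)$ are independent and gamma distributed, with shapes $\alpha(A_k)$ and scale 1. Put $G:=\xi(\mathbb R)$. The Dirichlet process is $D:=\xi/G$.

Two textbook facts on gamma variables are used. A gamma variable with shape $b$ and scale 1 has Laplace transform $(1+z)^{-b}$ for $\operatorname{Re}z\ge0$. The sum $G$ has shape $a$ and is independent of the proportions $(D(A_1),\dots,D(A_n))$.

### 2.2. Finiteness and transform of the mean

The finiteness statement below is due to Feigin and Tweedie (1989), and the identity is the Cifarelli–Regazzini, or Markov–Krein, identity. The proof is not new and is included for completeness. It uses the gamma argument of Regazzini (1998) and Tsilevich, Vershik and Yor (2000), and treats both statements together, as Lijoi and Regazzini (2004) do. Set

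$$h(x):=(1-ix)^{-a},\qquad x\in\mathbb R.$$

**PROPOSITION 1.** *Under* (1), *$D(|\psi|)$ is almost surely finite and $M=D(\psi)$ satisfies*

$$\phi(t,\sigma)=E\,h\big(t(M-\sigma)\big),\qquad t,\sigma\in\mathbb R. \tag{3}$$

PROOF. Let $u$ be a simple function taking the value $u_k$ on $A_k$, with $\operatorname{Re}u_k\ge0$. The two facts above give

$$E[1+D(u)]^{-a}=E\,e^{-GD(u)}=\prod_kE\,e^{-u_k\xi(A_k)}=\exp\Big(-\int\log(1+u)\,d\alpha\Big). \tag{4}$$

By monotone convergence, the outer terms agree for every measurable $u\ge0$, with $\infty^{-a}=0$. Take $u=s|\psi|$ and let $s\downarrow0$. The left side tends to $P\{D(|\psi|)<+\infty\}$ and, by (1), the right side tends to 1.

Now choose simple $\psi_n\to\psi$ with $|\psi_n|\le|\psi|$, so that $D(\psi_n)\to M$ almost surely. Put $u=it(\sigma-\psi_n)$ in (4). Dominated convergence gives (3), because $|h|\le1$ and $|\log(1+iy)|\le\log(1+|y|)+\pi/2$ for real $y$. □

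If (1) fails, the same choice $u=s|\psi|$ shows that $D(|\psi|)=+\infty$ almost surely. So (1) is no restriction, and it is assumed from now on.

## 3. The distribution of a mean

### 3.1. Two elementary tools

Since $|1+iy|=(1+y^2)^{1/2}$, the definition of $\phi$ gives, for every $\delta>0$,

$$|\phi(t,\sigma)|\le(1+\delta^2t^2)^{-\alpha\{|\sigma-\psi|\ge\delta\}/2}. \tag{5}$$

The second tool is formula (2) for a constant $\psi$. Its proof is the usual one for Frullani integrals.

**LEMMA 1.** *For every real $y$,*

$$\int_0^{+\infty}\operatorname{Im}h(ty)\,\frac{dt}{t}=\frac\pi2\operatorname{sgn}y,\qquad \int_0^{+\infty}|\operatorname{Im}h(ty)|\,\frac{dt}{t}\le C_a,$$

*where $C_a$ is finite and depends only on $a$.*

PROOF. The function $\operatorname{Im}h$ is odd and $dt/t$ is invariant under dilations, so we may take $y=1$. For $t>0$ and $0\le\theta\le\pi/2$, let

$$k(t,\theta):=ae^{-i\theta}(1+te^{-i\theta})^{-a-1}.$$

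The partial derivatives of $(1+te^{-i\theta})^{-a}$ in $\theta$ and in $t$ are $itk$ and $-k$, respectively. Hence

$$\frac{h(t)-(1+t)^{-a}}{t}=i\int_0^{\pi/2}k(t,\theta)\,d\theta,\qquad \int_0^{+\infty}k(t,\theta)\,dt=1.$$

Since $|k|\le a(1+t^2)^{-(a+1)/2}$, the left side of the first equality is absolutely integrable on $(0,+\infty)$, with integral $i\pi/2$. Take imaginary parts. □

### 3.2. The main result

**PROPOSITION 2.** *Assume* (1). *Then* (2) *holds, with an absolutely convergent integral, at every $\sigma$ such that $\alpha\{\psi\ne\sigma\}>0$. That is, it holds for all $\sigma$ if $\psi$ is not $\alpha$-degenerate, and for all $\sigma\neq\bar x$ if $\psi=\bar x$ $\alpha$-almost everywhere.*

PROOF. Apply Lemma 1 with $y=M-\sigma$ and take expectations. The bound $C_a$ justifies Fubini's theorem, so by (3) the following integral converges absolutely and

$$\int_0^{+\infty}\operatorname{Im}\phi(t,\sigma)\,\frac{dt}{t}=\frac\pi2\,E\operatorname{sgn}(M-\sigma).$$

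Next let $t\to+\infty$ in (3). Since $h(0)=1$ and $h$ vanishes at infinity, $\phi(t,\sigma)\to P\{M=\sigma\}$. By (5), with $\delta$ small enough, this limit is 0. Therefore $E\operatorname{sgn}(M-\sigma)=1-2F(\sigma)$. □

The density is obtained by differentiating (2). Put

$$g(t,\sigma):=\int\frac{d\alpha}{1+it(\sigma-\psi)}.$$

**PROPOSITION 3.** *Assume* (1), *and let $\psi$ not be $\alpha$-degenerate. Then $F$ is absolutely continuous. The integral*

$$f(\sigma):=\frac1\pi\int_0^{+\infty}\operatorname{Re}[\phi(t,\sigma)g(t,\sigma)]\,dt \tag{6}$$

*converges absolutely for Lebesgue-almost every $\sigma$ and defines a density for $F$.*

PROOF. As $\psi$ is not $\alpha$-degenerate, there are $c\in\mathbb R$, $\delta>0$ and $\gamma\in(0,1]$ with

$$\alpha\{\psi\le c-\delta\}\ge\gamma,\qquad\alpha\{\psi\ge c+\delta\}\ge\gamma. \tag{7}$$

Whatever $\sigma$ is, $|\sigma-\psi|\ge\delta$ on one of these two sets. Let $\beta:=1-\gamma/2$. From (5) and $|1+iy|\ge|y|^\beta$ we get

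$$|\phi(t,\sigma)g(t,\sigma)|\le t^{-\beta}\min\{1,(\delta t)^{-\gamma}\}\cdot\int|\sigma-\psi|^{-\beta}\,d\alpha. \tag{8}$$

The first factor is integrable in $t$ on $(0,+\infty)$, because $\beta<1<\beta+\gamma$. The second is integrable in $\sigma$ on every bounded interval, by Tonelli's theorem and $\beta<1$.

The $\sigma$-derivative of $\log[1+it(\sigma-\psi)]$ has modulus at most $t$, so $\partial_\sigma\phi=-it\phi g$. Thus, for $\sigma_1<\sigma_2$, formula (2) and Fubini's theorem give

$$F(\sigma_2)-F(\sigma_1)=\frac1\pi\int_0^{+\infty}\!\!\int_{\sigma_1}^{\sigma_2}\operatorname{Re}(\phi g)\,d\sigma\,dt=\int_{\sigma_1}^{\sigma_2}f(\sigma)\,d\sigma.\qquad\square$$

This is Proposition 4 of RGD. Their expression differs from (6) only at the atoms of $\alpha$ and of $\alpha\circ\psi^{-1}$, which form a countable set.

When $a>1$, the factor $g$ can be removed.

**PROPOSITION 4.** *Under the hypotheses of Proposition* 3, *suppose also that $a>1$. At every $\sigma$ with $\alpha\{\psi=\sigma\}=0$, the integral in* (6) *converges absolutely and*

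$$f(\sigma)=\frac{a-1}{\pi}\int_0^{+\infty}\operatorname{Re}\phi(t,\sigma)\,dt.$$

PROOF. For $t>0$, the $t$-derivative of $\log[1+it(\sigma-\psi)]$ has modulus at most $1/t$. Differentiation under the integral gives $t\,\partial_t\phi=(g-a)\phi$, that is,

$$\phi g=(a-1)\phi+\partial_t(t\phi).$$

Choose $\delta$ with $\alpha\{|\sigma-\psi|\ge\delta\}>1$. By (5) and $|g|\le a$, both $\phi$ and $\phi g$ are integrable in $t$, and $t\phi$ vanishes at 0 and at $+\infty$. Integrate over $(0,+\infty)$. □

Proposition 5 of RGD assumes that $\psi$ is not $\alpha$-degenerate and that $\alpha$ has an atom of mass at least 1. These conditions force $a>1$, so that result is contained in Proposition 4.

**REMARK 1.** For $a<1$, the words "almost every" in Proposition 3 cannot be dropped, even when $\alpha\circ\psi^{-1}$ has no atoms. Take $\psi(x)=x$ and $\alpha(dx)=\frac12a\varepsilon|x|^{\varepsilon-1}dx$ on $[-1,1]$, with $0<\varepsilon\le1-a$. By symmetry, $\phi(t,0)$ and $g(t,0)$ are positive. For $t\ge1$ they are at least $(1+t^2)^{-a/2}$ and $\frac12at^{-\varepsilon}$, respectively, so (6) equals $+\infty$ at $\sigma=0$. The last sentence of the proof of Proposition 4 in RGD, which asserts finiteness at every non-atom, should therefore be read as holding almost everywhere. Their conclusion that $f$ is a density is unaffected.

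## 4. The distribution of a vector of means

Let $\psi_1,\dots,\psi_d$ satisfy (1), and put $M_j:=D(\psi_j)$. The argument of Proposition 2 carries over once Lemma 1 is extended to products of signs.

For a function $p$ on $\mathbb R^k$, write

$$\Delta p(t):=\sum_{\epsilon\in\{-1,1\}^k}\epsilon_1\cdots\epsilon_k\,p(\epsilon_1t_1,\dots,\epsilon_kt_k).$$

Let $K:=\Delta p$ for $p(t)=h(t_1+\dots+t_k)$. This function is odd in each variable.

**LEMMA 2.** *The function $K(t)/(t_1\cdots t_k)$ is absolutely integrable on $(0,+\infty)^k$, and its integral is $(\pi i)^k$.*

PROOF. Let $w(x):=(1+|x|)^{-1}$, and let $C$ denote constants depending only on $a$ and $k$. Given $t$, let $S:=\{j:t_j\le1\}$ and $m:=|S|$. Fix the signs $\epsilon_j$ for $j\notin S$, and put $x:=\sum_{j\notin S}\epsilon_jt_j$. Then

$$\sum_{(\epsilon_j)_{j\in S}}\Big(\prod_{j\in S}\epsilon_j\Big)h\Big(x+\sum_{j\in S}\epsilon_jt_j\Big)=\int_{\prod_{j\in S}[-t_j,t_j]}h^{(m)}\Big(x+\sum_{j\in S}s_j\Big)\,ds,$$

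both sides being $h(x)$ if $S$ is empty. Now $|h^{(m)}|\le Cw^a$, and a shift of at most $2k$ in the argument changes $w$ by a factor of at most $1+2k$. Since $\min\{t_j,1\}/t_j\le2w(t_j)$, it follows that

$$\frac{|K(t)|}{t_1\cdots t_k}\le C\,w(t_1)\cdots w(t_k)\sum_\epsilon w(\epsilon_1t_1+\dots+\epsilon_kt_k)^a.$$

The integral of the right side over $(0,+\infty)^k$ is $C\int_{\mathbb R}w^a\,w^{*k}\,dx$, where $w^{*k}$ is the $k$-fold convolution. As $w\in L^q$ for every $q>1$, Young's convolution inequality gives $w^{*k}\in L^{1+a}$. Also $w^a\in L^{1+1/a}$, so the integral is finite by Hölder's inequality.

To find the value, note that $h(x)=Ee^{iGx}$, whence $K(t)=E\prod_j2i\sin(Gt_j)$. The integral over $(0,T)^k$ is therefore

$$(2i)^k\,E\Big[\Big(\int_0^{GT}\frac{\sin s}{s}\,ds\Big)^k\Big].$$

The inner integral is bounded and tends to $\pi/2$ as $T\to+\infty$, so the limit is $(\pi i)^k$. □

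For nonempty $J\subset\{1,\dots,d\}$, $t\in\mathbb R^J$ and $\sigma\in\mathbb R^d$, set

$$\phi_J(t,\sigma):=\exp\Big(-\int\log\Big[1+i\sum_{j\in J}t_j(\sigma_j-\psi_j)\Big]d\alpha\Big).$$

**PROPOSITION 5.** *If each $\psi_j$ satisfies* (1) *and $\alpha\{\psi_j\ne\sigma_j\}>0$, then*

$$P\{M_1\le\sigma_1,\dots,M_d\le\sigma_d\}=\frac1{2^d}\bigg[1+\sum_{J\ne\varnothing}\Big(\frac i\pi\Big)^{|J|}\int_{(0,+\infty)^J}\Delta\phi_J(t,\sigma)\prod_{j\in J}\frac{dt_j}{t_j}\bigg],$$

*where $\Delta$ acts on $t$ and all integrals converge absolutely.*

PROOF. Let $Y_j:=M_j-\sigma_j$. The proof of Proposition 2 shows that $Y_j\ne0$ almost surely. Hence the probability equals $2^{-d}E\prod_j(1-\operatorname{sgn}Y_j)$.

Proposition 1, applied to $\sum_{j\in J}t_j(\psi_j-\sigma_j)$, gives $\Delta\phi_J(t,\sigma)=EK\big((t_jY_j)_{j\in J}\big)$. Rescale each $t_j$ by $|Y_j|$. By Lemma 2 and Fubini's theorem, the integral indexed by $J$ converges absolutely and equals $(\pi i)^{|J|}E\prod_{j\in J}\operatorname{sgn}Y_j$. Expand the product $\prod_j(1-\operatorname{sgn}Y_j)$ to conclude. □

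For $d=2$, let $F_1,F_2$ be the marginal distribution functions and $J=\{1,2\}$. The probability becomes

$$\frac{F_1(\sigma_1)+F_2(\sigma_2)}2-\frac14-\frac1{2\pi^2}\int_{(0,+\infty)^2}\frac{\operatorname{Re}[\phi_J((t_1,t_2),\sigma)-\phi_J((t_1,-t_2),\sigma)]}{t_1t_2}\,dt.$$

This is Proposition 11 of RGD. They require that $\alpha\circ(\psi_1,\psi_2)^{-1}$ not be carried by a straight line. Here the formula holds for all $\sigma$ as soon as neither $\psi_1$ nor $\psi_2$ is $\alpha$-degenerate.

## 5. Approximation in the one-dimensional case

In their Section 6, RGD approximate $F$ uniformly, with a prescribed error, by passing to a parameter with finite support. Inequality (8) gives a short alternative bound. We do not claim that its constants are competitive in computation.

**PROPOSITION 6.** *Let $\psi$ and $\tilde\psi$ satisfy* (1), *let $\psi$ satisfy* (7), *and let $\tilde F$ be the distribution function of $D(\tilde\psi)$. For every $\eta>0$,*

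$$\sup_\sigma|F(\sigma)-\tilde F(\sigma)|\le\frac{16a}{\pi\gamma^2}\Big(\frac\eta\delta\Big)^{\gamma/2}+\frac1{1-2^{-a}}\int\log\Big(1+\frac{|\psi-\tilde\psi|}{\eta}\Big)d\alpha.$$

PROOF. Let $X:=D(|\psi-\tilde\psi|)/\eta$. Since $|D(\psi)-D(\tilde\psi)|\le\eta X$,

$$F(\sigma-\eta)-P\{X>1\}\le\tilde F(\sigma)\le F(\sigma+\eta)+P\{X>1\}.$$

The first factor in (8) has integral $4\gamma^{-1}\delta^{-\gamma/2}$. The second has integral at most $4a\gamma^{-1}\eta^{\gamma/2}$ over any interval of length $\eta$. So the increment of $F$ over such an interval is at most the first term of the bound.

Let $L$ denote the integral in the second term. By (4), for nonnegative $u$,

$$(1-2^{-a})P\{X>1\}\le1-E(1+X)^{-a}=1-e^{-L}\le L.\qquad\square$$

Given a prescribed error, first fix $\eta$ small. Then take for $\tilde\psi$ one of the simple functions $\psi_n$ of Section 2.2, for which $L\to0$ by dominated convergence. The approximating parameter $\alpha\circ\psi_n^{-1}$ has finite support.
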